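# An L/(L+1) Law for Perturbation-Enhanced SCL Decoding of Simplex-Limited Polar Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how often a random perturbation recovers a frame that a successive cancellation list (SCL) decoder has lost. We consider the binary-input AWGN channel, a fixed list size $L$ and an ideal CRC. For a class of codes that we call simplex-limited, one Gaussian perturbation of suitable power recovers the frame with probability tending to $L/(L+1)$, and $T$ attempts asymptotically divide the block error rate by $(L+1)^T$. No Gaussian approximation is used. At high SNR, the class contains every decreasing polar code with more than $L^2/4$ rows of minimum weight. At fixed SNR and with exact path metrics, it contains two explicit families of growing length, one with rates arbitrarily close to capacity.

## I. Introduction

Polar codes achieve capacity under successive cancellation (SC) decoding [1]. At practical lengths they are usually decoded by an SCL decoder, with a cyclic redundancy check (CRC) selecting the output [2], [3]. Wang et al. [4] observed that this decoder improves if, after a CRC failure, it is run again on a slightly noisier copy of the received word.

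To explain the gain, Liu et al. [5] studied the case $L=1$. Using the Gaussian approximation (GA) and a model in which noise is added to the decision log-likelihood ratios (LLRs), they found that the first error is delayed with limiting probability $1/2$. Later work on choosing the perturbation power [6]–[8] also treats SC decoding under GA. The loss of the correct path in an unperturbed SCL decoder is bounded or modeled in [9], [10]. To our knowledge, it has not been asked what replaces $1/2$ when the decoder keeps a list.

We answer this question for simplex-limited codes, defined in Assumption 1. Their typical failure is a near tie among $L+1$ paths competing for $L$ places, and the perturbation redraws the loser uniformly. For fixed $L$ and $T$ and an ideal CRC, our contributions are the following.

1. We find the block error rate (BLER) of simplex-limited codes after $T$ attempts, up to a factor $1+o(1)$ and as a function of the perturbation power. For sufficient power, one attempt recovers the whole frame with limiting probability $L/(L+1)$ (Theorem 1).
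2. We verify the assumption at high SNR for every decreasing code with more than $L^2/4$ rows of minimum weight. For $L=2$ this condition is sharp: with one such row, min-sum metrics and a perturbation much weaker than the channel noise, the limit is $1/2$ instead of $2/3$ (Theorem 2).
3. With exact metrics, we verify it at fixed SNR for two explicit families of long codes (Theorem 3).
4. For fixed simplex-limited codes and min-sum metrics, independent draws from any other vanishing sign-symmetric noise law do no better than Gaussian draws (Proposition 4).

The role of the regular simplex in list decoding, and the gain $2L/(L+1)$ in the error exponent, go back to Seshadri and Sundberg [11]; see also [12], [13]. Our change of measure is that of Bahadur and Ranga Rao [14]. The new ingredient is a description of the entire run of an SCL decoder near the center of a simplex, before and after perturbation.

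Section II defines the decoder, Section III proves the law, Section IV applies it to specific codes, and Section V concludes.

*Notation Conventions:* $\mathbb P$ and $\mathbb E$ denote probability and expectation, and $\mathrm Q$ is the standard normal tail. For vectors of signs, $xx'$ is the coordinatewise product, $d_H$ is the Hamming distance, $\mathbf 1$ is the all-one vector, and $|x|=d_H(x,\mathbf 1)$. We write $u_{0:t}=(u_0,\dots,u_{t-1})$.

## II. Preliminaries

### A. Polar Codes

Let $N=2^n\ge2$, let $G_N=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$, and let $\mathcal A\subset\{0,\dots,N-1\}$ be the information set, including CRC bits. Frozen bits are zero. We identify an index with its $n$ binary digits, most significant first. Row $i$ has weight $d_i=2^{k_i}$, where $k_i$ counts the digits 1. Put $d=\min_{i\in\mathcal A}d_i$. The set $\mathcal A$ is *decreasing* [15] if it is closed under the replacements $0\to1$ and $01\to10$.

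The *word* of $u\in\{0,1\}^N$ is $x(u)=(-1)^{uG_N}$. If $u$ and $u'$ first differ at $i$, then

$$d_H(x(u),x(u'))\ge d_i.\tag{1}$$

This standard fact follows by induction: the binary vector $(a+b,b)$ has at least the weight of $a$, and has twice the weight of $b$ when $a=0$.

The channel $W_\sigma$ adds independent $\mathcal N(0,\sigma^2)$ noise. Its Bhattacharyya parameter is $e^{-1/(2\sigma^2)}$. Write $Z_i(W)$ for the Bhattacharyya parameter of the $i$th bit-channel of a symmetric channel $W$. We use the following facts.

- A digit 1 maps $Z$ to $Z^2$. A digit 0 maps it into $[Z,2Z-Z^2]$, with the upper value attained for erasure channels [1].
- For any transmitted word, SC decoding errs within the first $t$ bits with probability at most $\sum_{i\in\mathcal A,\,i<t}Z_i(W)$ [1].
- $Z_i(W_\sigma)$ is nondecreasing in $\sigma$ [16].
- For $0<\beta<1/2$, the fraction of indices with $Z_i(W)\le2^{-N^\beta}$ tends to the capacity of $W$ [17].

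### B. SCL Decoding

By symmetry, we assume that $u=0$ is sent, so that $y\sim\mathcal N(\mathbf 1,\sigma^2I)$. A *path* of length $t$ is a vector $v\in\{0,1\}^t$ that vanishes on frozen indices. The word $x(u)$ *lies on* $v$ if $u_{0:t}=v$, with no restriction on later bits. The *exact metric* is

$$\Gamma_t(v)=\sum_{x\text{ on }v}e^{\langle y,\,x-\mathbf 1\rangle/\sigma^2}.\tag{2}$$

Up to a factor common to all paths, this is the likelihood of $v$. The *min-sum metric* replaces the sum by its largest term. In both cases, extending a path cannot increase its metric, and the correct path has metric at least 1.

The decoder repeatedly extends its paths by one bit and retains the $L$ largest metrics. Ties have probability zero.

### C. Perturbation-Enhanced SCL Decoding

**Algorithm 1** (after [4]).

1. Run the SCL decoder on $y$. Stop if a listed word passes the CRC.
2. For $l=1,\dots,T$, draw an independent $w^{(l)}\sim\mathcal N(0,\varepsilon^2I)$ and run the decoder on $y+w^{(l)}$. Stop if a listed word passes the CRC.

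In LLR units, the perturbation power is $\sigma_p^2=4\varepsilon^2/\sigma^4$. Perturbed runs use their true noise variance $\tilde\sigma^2=\sigma^2+\varepsilon^2$ in (2). This rescaling has no effect on min-sum decoding.

Let $\tau(l)$ be the index at which run $l$ discards the correct path, with $\tau(l)=N$ if it never does. Run 0 is unperturbed. For $L=1$, this is the first error position of [5]. We take the CRC to be ideal, meaning that it accepts only the transmitted word. The BLER is then

$$P_T=\mathbb P\big(\tau(0)<N,\dots,\tau(T)<N\big).$$

## III. Recovery Probability of Perturbation-Enhanced SCL Decoders

Part A describes the decoder near the center of a simplex. Part B shows that almost all failures occur there and proves Theorem 1.

Choose $k\ge0$ with $2^k\le d$, and put

$$M=N/2^k,\quad t_0=N-M,\quad h=d/2^k,\quad \nu^2=\sigma^2/2^k,\quad \tilde\nu^2=\tilde\sigma^2/2^k.$$

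The indices below $t_0$ form the *head*, and the rest form the *tail*. For a fixed code we take $k=0$, so the head is empty.

A word with $u_{0:t_0}=0$ consists of $2^k$ copies of some $x\in\{\pm1\}^M$, which we call a *tail word*. Let $\bar y\sim\mathcal N(\mathbf 1,\nu^2I)$ be the average of the $2^k$ blocks of $y$. The term of $x$ in (2) is $e^{\Delta(x)}$, where

$$\Delta(x)=\langle\bar y,x-\mathbf 1\rangle/\nu^2.$$

For $t>t_0$, let $X_t$ be the set of tail words that lie on a path of length $t$. These sets are groups, and they decrease with $t$. By (1), tail words on different paths of the same length are at distance at least $h$.

A *configuration* is a set $S=\{x_0=\mathbf 1,x_1,\dots,x_L\}$ of tail words lying on $L+1$ different paths of a common length. Let $t_S$ be the least such length and $z_S$ the centroid of $S$. Then

$$j(S):=\sum_{m<m'}d_H(x_m,x_{m'})\ge j_0:=\binom{L+1}2h,\qquad \|z_S\|^2=M-\frac{4j(S)}{(L+1)^2}.\tag{3}$$

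We call $S$ a *simplex* if $j(S)=j_0$, that is, if all its distances equal $h$. Let $B$ be the number of simplices.

Limits are taken along a sequence of parameters $(N,\mathcal A,\sigma,\varepsilon,k)$, with $L$ and $T$ fixed.

**Assumption 1 (simplex-limited codes).** The metric is exact, or it is min-sum and $k=0$. With $E=\frac{L}{L+1}\frac d{\sigma^2}$, the following hold.

- (A1) $B\ge1$.
- (A2) $\tilde\nu^2h^3\ln N\to0$.
- (A3) $\zeta:=\sum_{i\in\mathcal A,\,i<t_0}Z_i(W_{\tilde\sigma})\le e^{-(1+\delta)E}$ for some fixed $\delta>0$.

This assumption is in force throughout the section. Section IV verifies it for specific codes.

### A. The decoder near the center of a simplex

Fix a simplex $S$. For a tail word $x$, define the integer $\eta(x)=\sum_{m=0}^Ld_H(x,x_m)-Lh$. Since $\langle x,x'\rangle=M-2d_H(x,x')$,

$$\langle z_S,x\rangle=\|z_S\|^2-\frac{2\eta(x)}{L+1}.\tag{4}$$

Call $x$ *near* if $\eta(x)\le0$. The vertices of $S$ have $\eta=0$. The first proposition shows that near words cannot overfill the list before length $t_S$.

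**Proposition 1.**

(a) For $t\ge t_S$, every near word of $X_t$ belongs to $S$.

(b) For $t_0<t<t_S$, at most $L$ paths of length $t$ carry near words.

(c) Different simplices have different centroids.

*Proof.* (a) A word $x\in X_{t_S}\setminus S$ shares its path of length $t_S$ with at most one vertex. It is therefore at distance at least $h$ from $L$ vertices and at least 1 from the remaining one. Hence $\eta(x)\ge1$.

(b) Suppose that a set $S'$ of $L+1$ near words lies on different paths of length $t$, and let $z'$ be its centroid. By (4), $\langle z_S,z'\rangle\ge\|z_S\|^2$. The calculation in (3) gives $\|z'\|^2\le\|z_S\|^2$. Thus $\|z'-z_S\|^2\le0$, so $z'=z_S$ and all distances in $S'$ equal $h$.

By (4), $S'$ defines the same function $\eta$ as $S$. The argument of (a) now shows that all near words of $X_t$ belong to $S'$. Since $S\subset X_t$, we get $S=S'$, contradicting $t<t_S$.

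(c) Suppose $z_S=z_{S'}$ and $t_S\le t_{S'}$. Then $S'$ consists of near words of $X_{t_S}$, so $S'=S$ by (a). ∎

Put

$$\kappa=\frac1{(L+1)^2h},\qquad \theta=\big(1+e^{-\kappa/\tilde\nu^2}\big)^M-1.$$

By (A2), $\theta\to0$, and we assume $\theta\le1/2$. Let $H$ be the event that the correct path has the largest metric at every length $t\le t_0$, and that all other paths of length $t_0$ have metric below 1. If $k=0$, then $H$ always holds.

The next proposition reduces the whole run to one comparison.

**Proposition 2.** Suppose that $H$ holds and $\|\bar y-z_S\|_\infty\le\kappa/2$. Let $\mu_S=\min_{1\le m\le L}\Delta(x_m)$. If $\mu_S>2\theta$, then $\tau(0)=t_S-1$. If $\mu_S<-2\theta$, then $\tau(0)=N$. The same holds for a perturbed run, with its own input and variance.

*Proof.* If $x$ is not near, then $|x|\le\eta(x)+Lh\le(L+1)h\,\eta(x)$. By (4),

$$\langle\bar y,x-\mathbf 1\rangle\le-\frac{2\eta(x)}{L+1}+\kappa|x|\le-\kappa|x|.$$

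The terms $e^{\Delta(x)}$ of all such words therefore sum to at most $\theta$. On $H$, the correct path survives the head, and afterwards only paths carrying near words can have metric at least 1. Before length $t_S$ there are at most $L$ of these, by Proposition 1(b).

If $\mu_S>2\theta$, the path of every vertex has metric at least 1. All these paths therefore survive up to length $t_S-1$. At length $t_S$, the correct path has metric at most $1+\theta$ by Proposition 1(a), while the other $L$ vertex paths have metrics above $e^{2\theta}$. The correct path is discarded.

If $\Delta(x_m)<-2\theta$, then from length $t_S$ onward a path carrying $x_m$ has metric below $e^{-2\theta}+\theta\le1$. So at every length above $t_0$, at most $L$ paths have metric at least 1. The correct path is one of them and survives. ∎

### B. The recovery probability

We first bound the effect of the head.

**Lemma 1.** For any integer $q\ge0$, the probability that $H$ fails and $\bar y$ has at most $q$ negative coordinates is at most $4\big(N+(M+1)^q\big)\zeta$. The same bound holds for each perturbed run.

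*Proof.* We may assume $k>0$, so the metric is exact. For $t\le t_0$, put $O_t=\sum_{v\ne0}\Gamma_t(v)/\Gamma_t(0)$.

Suppose temporarily that $u$ is uniform, subject only to the frozen constraints before $t$. The posterior $\pi$ of $u_{0:t}$ is proportional to $\Gamma_t$. The optimal estimate is at least as good as the SC estimate, so $\mathbb E[1-\max\pi]\le\zeta$. Hence

$$\mathbb E[1-\pi(u_{0:t})]=\mathbb E\Big[1-\sum_v\pi(v)^2\Big]\le2\zeta.$$

By symmetry, the left side equals $\mathbb E[O_t/(1+O_t)]$ under $u=0$. Thus $\mathbb E\min(1,O_t)\le4\zeta$, and the first requirement of $H$ fails with probability at most $4N\zeta$.

For the second requirement, let the tail words act on $y$ by multiplying every block. This action leaves $O_{t_0}$ unchanged. Given its orbit, the point $y$ has conditional probability $1/\Gamma_{t_0}(0)$. If a wrong path of length $t_0$ has metric at least 1, this conditional probability is at most $O_{t_0}$.

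Almost every orbit has at most $(M+1)^q$ points for which $\bar y$ has at most $q$ negative coordinates. The remaining probability is therefore at most $\mathbb E\min\{1,(M+1)^qO_{t_0}\}\le4(M+1)^q\zeta$.

A perturbed run is an ordinary run over $W_{\tilde\sigma}$, so the same proof applies. ∎

Define

$$p=(L+1)^{L-1/2}\Big(\frac{\sigma^2}{4\pi d}\Big)^{L/2}e^{-E},\qquad U_S=\{a\in\mathbb R^M:\|a-z_S\|_\infty\le\kappa/4\}.$$

Distinct centroids differ by at least $2/(L+1)$ in some coordinate. By Proposition 1(c), the cubes $U_S$ of different simplices are disjoint. Since $d/\sigma^2=h/\nu^2$, condition (A2) gives, for all constants $C,c>0$,

$$N^{Ch}e^{-c/(h^2\nu^2)}e^{-E}=o(p).\tag{5}$$

The next lemma confines the failures to these cubes.

**Lemma 2.** Each of the following events has probability $o(p)$:

(a) $H$ fails;

(b) for some simplex $S$, we have $\mu_S\ge0$ and $\bar y\notin U_S$;

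(c) $\tau(0)<N$ and $\bar y$ lies in the cube of no simplex.

*Proof.* Take $q=2Lh$. More than $q$ coordinates of $\bar y$ are negative with probability at most $M^qe^{-q/(2\nu^2)}=M^qe^{-(L+1)E}$. Together with Lemma 1, (A3) and (5), this proves (a).

For a configuration $S$, put $\bar\Delta_S=\frac1{L+1}\sum_m\Delta(x_m)$. By (3), the density of $\mathcal N(\mathbf 1,\nu^2I)$ with respect to $\mathcal N(z_S,\nu^2I)$ is

$$\exp\Big(-\bar\Delta_S-\frac{2j(S)}{(L+1)^2\nu^2}\Big).\tag{6}$$

For a simplex this equals $e^{-\bar\Delta_S-E}$. Let $V_S$ be the event $\bar\Delta_S\ge-j(S)\ln(2M)$.

Suppose that $H$ holds and $\tau(0)<N$. At some length, $L$ wrong paths consisting of tail words have metric at least 1. Since $\sum_{x\ne\mathbf 1}(2M)^{-|x|}\le e^{1/2}-1<1$, each of them carries a word with $e^{\Delta(x)}\ge(2M)^{-|x|}$. These words and $\mathbf 1$ form a configuration $S$. As $\sum_m|x_m|\le j(S)$, the event $V_S$ occurs.

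There are at most $(LM+1)^j$ configurations with $j(S)=j$. Put $D=2M(LM+1)$. By (6), the events $V_S$ of non-simplices have total probability at most

$$\sum_{j>j_0}\Big(De^{-2/((L+1)^2\nu^2)}\Big)^j\le2D^{j_0+1}e^{-2/((L+1)^2\nu^2)}e^{-E},$$

where the ratio of the series is eventually below $1/2$ by (A2). By (6) and the Gaussian tail bound, the events $V_S\cap\{\bar y\notin U_S\}$ of simplices have total probability at most

$$D^{j_0}\cdot2Me^{-\kappa^2/(32\nu^2)}e^{-E}.$$

Both bounds are $o(p)$ by (5). This proves (c). It also proves (b), since $\mu_S\ge0$ implies $V_S$. ∎

Let $\xi_1,\dots,\xi_L$ be independent exponential variables of mean $L+1$. Let $g_0,\dots,g_L$ be independent standard normal variables, independent of $\xi$. Define

$$\Psi_{L,T}(s)=\mathbb E\Big[\mathbb P\big(\xi_m+sg_m>sg_0\text{ for }1\le m\le L\ \big|\ \xi\big)^T\Big].$$

As $s$ goes from 0 to $\infty$, this function decreases from 1 to $(L+1)^{-T}$.

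**Theorem 1.** Under Assumption 1, with $s=\sigma_p\sqrt{d/2}$,

$$P_0=(1+o(1))\,Bp,\qquad P_T=(1+o(1))\,Bp\,\Psi_{L,T}(s),$$

and $\mathbb P\big(\tau(1)\notin\{\tau(0),N\}\mid\tau(0)<N\big)\to0$. In particular, if $d\sigma_p^2\to\infty$, then

$$\mathbb P\big(\tau(1)=N\mid\tau(0)<N\big)\to\frac L{L+1},\qquad \frac{P_T}{P_0}\to\frac1{(L+1)^T}.\tag{7}$$

*Proof.* Fix a simplex $S$ and let $\boldsymbol\Delta=(\Delta(x_m))_{m=1}^L$. The vectors $x_m-\mathbf 1$ are orthogonal to $z_S$ by (4). Their Gram matrix is $2h(I+J)$, where $J$ is the all-one matrix. Under $\mathcal N(z_S,\nu^2I)$, the vector $\boldsymbol\Delta$ therefore has the centered Gaussian density $\varphi$ with covariance $(2d/\sigma^2)(I+J)$. By (6), its true density is

$$p\cdot\frac{\varphi(a)}{\varphi(0)}\prod_{m=1}^L\frac{e^{-a_m/(L+1)}}{L+1}.$$

This expression is the same for all simplices. Since $d/\sigma^2\to\infty$, the ratio $\varphi(a)/\varphi(0)\le1$ tends to 1 pointwise. Dominated convergence on $[-1,\infty)^L$ gives

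$$\mathbb P(\mu_S>2\theta)=(1+o(1))p,\qquad \mathbb P(|\mu_S|\le2\theta)=o(p).$$

Consider the disjoint events $\mathcal E_S=\{\bar y\in U_S,\ \mu_S>2\theta\}$. By Lemma 2(b), uniformly in $S$, we have $\mathbb P(\mathcal E_S)=(1+o(1))p$, and the law of $\boldsymbol\Delta$ given $\mathcal E_S$ tends to that of $\xi$ in total variation. By Lemma 2 and Proposition 2, the events $\{\tau(0)<N\}$ and $\bigcup_S\mathcal E_S$ differ by an event of probability $o(Bp)$. This proves the formula for $P_0$.

Now consider one perturbation $w$, with block average $\bar w$. It is independent of $y$, and

$$\mathbb P(\|\bar w\|_\infty>\kappa/4)\le2Me^{-\kappa^2/(32\tilde\nu^2)}\to0.$$

On $\mathcal E_S\cap\{\|\bar w\|_\infty\le\kappa/4\}$, the point $\bar y+\bar w$ is within $\kappa/2$ of $z_S$ in every coordinate. It has at most $Lh$ negative coordinates, because all but at most $Lh$ coordinates of $z_S$ equal 1. By Lemma 1, (A3) and (5), the probability that this occurs for some $S$ while $H$ fails for the perturbed run is $o(p)$. Given $\tau(0)<N$, Proposition 2 thus applies to both runs, with the same simplex, with probability tending to 1.

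The vector $(\langle\bar w,x_m-\mathbf 1\rangle/\nu^2)_m$ has covariance $s^2(I+J)$. It therefore has the law of $(s(g_m-g_0))_m$, and the perturbed value of $\mu_S$ is

$$\frac{\sigma^2}{\tilde\sigma^2}\min_m\big(\Delta(x_m)+s(g_m-g_0)\big).\tag{8}$$

Eventually $\tilde\sigma^2/\sigma^2=1+s\varepsilon/\sqrt{2d}\le1+s$, by (A2). Each $\xi_m+s(g_m-g_0)$ has density at most $\min(1,1/s)$. Given $\mathcal E_S$, the quantity (8) therefore lies in $[-2\theta,2\theta]$ with probability at most $8L\theta+o(1)$.

Outside these exceptional events, $\tau(1)=\tau(0)$ if (8) is positive, and $\tau(1)=N$ if it is negative. The $T$ attempts share $\boldsymbol\Delta$ and have independent copies of $(g_m)$. Hence $P_T/P_0=\Psi_{L,T}(s)+o(1)$. Since $\Psi_{L,T}\ge(L+1)^{-T}$, the theorem follows. ∎

For these codes, a delayed error is almost always a recovered frame. The power enters only through $d\sigma_p^2$, the variance that [5, Proposition 1] assigns to a minimum-weight bit.

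## IV. Examples and Discussions

### A. Fixed codes at high SNR

A few minimum-weight rows suffice to produce a simplex.

**Proposition 3.** A decreasing code with more than $L^2/4$ rows of weight $d$ has $L+1$ codewords, including zero, at pairwise distance $d$.

*Proof.* The case $L=1$ is clear. Otherwise, put $a=\lfloor\log_2L\rfloor$ and $d=2^r$. Remove the leading ones and trailing zeros from each index of row weight $d$.

If the remaining string has at most $a-1$ digits of each kind, pad it with leading ones and trailing zeros until it has exactly $a-1$ of each. This map is injective, so there are at most $\binom{2a-2}{a-1}\le L^2/4$ such indices. Some minimum-weight index in $\mathcal A$ therefore has at least $a$ zeros before its last one, or at least $a$ ones after its first zero.

In the first case, $\mathcal A$ contains $1^{r-1}\omega\,0^{n-r-a}$ for every nonzero string $\omega$ of length $a+1$. Apart from zero coordinates, these rows span the even-weight code of length $2^{a+1}$, repeated $d/2$ times. With $e_m$ denoting unit vectors, its $2^{a+1}$ words $e_0+e_m$ give codewords at pairwise distance $d$.

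In the second case, $\mathcal A$ contains $1^{r-a}\omega\,0^{n-r-1}$ for every $\omega$ of length $a+1$ with exactly one zero. Apart from zero coordinates, every nonempty sum of these $a+1$ rows is a nonconstant affine function of $a+1$ bits, repeated $2^{r-a}$ times. It has weight $d$.

Both cases give $2^{a+1}\ge L+1$ codewords. ∎

**Theorem 2.** Fix a decreasing code, and let $\sigma\to0$, $\varepsilon\to0$ and $\varepsilon/\sigma^2\to\infty$.

(a) If more than $L^2/4$ information rows have weight $d$, then (7) holds for both metrics.

(b) Suppose that $L=2$, $|\mathcal A|\ge2$, and only one information row has weight $d$. If the metric is min-sum and $\varepsilon/\sigma\to0$, then $\mathbb P(\tau(1)=N\mid\tau(0)<N)\to1/2$.

*Proof.* Part (a) follows from Proposition 3 and Theorem 1 with $k=0$.

For (b), the hyperplanes $\langle y,x-x'\rangle=0$ divide $\mathbb R^N$ into finitely many open convex cells. The decoder's decisions are constant on each cell.

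A failure requires words $\mathbf 1,x_1,x_2$ on three different paths, with $\Delta(x_1),\Delta(x_2)\ge0$. Some two of these paths first differ at a row other than the one of weight $d$. Their words are at Hamming distance at least $2d$, and both are within Euclidean distance $\|y-\mathbf 1\|$ of $y$. Consequently, no failing cell meets the open ball of radius $\sqrt{2d}$ about $\mathbf 1$.

Changing a digit 0 of the minimum-weight index to 1 gives an information row of weight $2d$ that covers the original row. So the code contains two disjoint codewords of weight $d$. On their four-word span, even the optimal list of size two fails with probability $\mathrm Q(\sqrt{2d}/\sigma)$. Since $P_0$ does not depend on the transmitted word,

$$P_0\ge\mathrm Q(\sqrt{2d}/\sigma)=\Theta(\sigma e^{-d/\sigma^2}).$$

Pairs $x_1,x_2$ with a weight above $2d$ contribute exponentially less. If both weights are below $2d$, then $d_H(x_1,x_2)\ge2d$. Shifting the mean to $(x_1+x_2)/2$ then gives a density ratio at most $e^{-d/\sigma^2}e^{-(\Delta(x_1)+\Delta(x_2))/2}$. Under the shifted law, $(\Delta(x_1),\Delta(x_2))$ has density $O(\sigma^2)$, so such a pair contributes $O(\sigma^2e^{-d/\sigma^2})=o(P_0)$.

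Up to mass $o(1)$, the law of $y$ given failure is thus dominated by the sum of its laws given $\Delta(x)\ge0$, over words with $|x|=2d$. Fix such an $x$. The hyperplane $\Pi=\{\Delta(x)=0\}$ is tangent to the ball at $z=(\mathbf 1+x)/2$. Given $\Delta(x)\ge0$, the normal component of $y-z$ is of order $\sigma^2$, and its tangential components are independent $\mathcal N(0,\sigma^2)$ variables.

We have $\sigma^2\ll\varepsilon\ll\sigma$. For $y$ outside a set of vanishing conditional probability, the perturbation therefore crosses $\Pi$ with probability $1/2+o(1)$ and crosses another hyperplane with probability $o(1)$.

If it crosses none, the failure persists. If it crosses $\Pi$, then with probability tending to 1 the new cell has $z$ in its closure, because $y+w\to z$. The open segment from $z$ to $y+w$ lies in this cell and enters the ball. The decoder therefore succeeds on that cell. ∎

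Part (a) covers the rule of [4], in which the perturbation lowers the SNR by a fixed number of decibels. For example, with $L=8$ and at least 17 minimum-weight rows, each attempt divides the high-SNR BLER by 9.

### B. Long codes at fixed SNR

We now let $N\to\infty$ over a fixed channel, as in [5]. One of our families is designed for an erasure channel, so we need to know how its reliabilities change with the channel. Let $\Phi_i(a)=-\ln Z_i(\mathrm{BEC}(e^{-a}))$.

**Lemma 3.** For $a>0$ and $\rho\ge1$,

$$\frac{\rho a}{\Phi_i(\rho a)}\le\frac{1-1/\rho}{d_i}+\frac{a}{\rho\,\Phi_i(a)}.$$

*Proof.* A digit 1 maps $a$ to $2a$. A digit 0 maps it to $a-\ell(a)=a/(1+\alpha(a))$, where $\ell(a)=\ln(2-e^{-a})$ and $\alpha=\ell/(a-\ell)$.

We claim that $a\alpha(a)=(1/\ell-1/a)^{-1}$ is nonincreasing, or equivalently that $\ell^2\ge a^2\ell'$. With $b=1-e^{-a}$, this reads

$$\sqrt{1+b}\,\ln(1+b)+\sqrt{1-b}\,\ln(1-b)\ge0.$$

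The left side and its derivative vanish at $b=0$. Its second derivative is

$$\tfrac14\Big[(1-b)^{-3/2}\ln\tfrac1{1-b}-(1+b)^{-3/2}\ln(1+b)\Big]\ge0,$$

which proves the claim.

Run the recursion from both $a$ and $\rho a$. By the claim and induction, the ratio of the two values stays at least $\rho$. Each factor $1+\alpha_t$ in the first run corresponds to a factor at most $1+\alpha_t/\rho$ in the second. Hence

$$\frac{d_i\rho a}{\Phi_i(\rho a)}\le\prod_t\Big(1+\frac{\alpha_t}\rho\Big)\le1+\frac1\rho\Big(\prod_t(1+\alpha_t)-1\Big)=1+\frac1\rho\Big(\frac{d_ia}{\Phi_i(a)}-1\Big).$$

Dividing by $d_i$ completes the proof. ∎

**Theorem 3.** Fix $\sigma>0$ and $0<\beta<1/2$. Let $r=\lceil\beta n\rceil$ and $d=2^r$, and use exact metrics. Consider either of the following families.

(a) For a fixed $\sigma_1>\sigma$, let
$$\mathcal A=\{i:Z_i(W_{\sigma_1})\le e^{-d/\sigma^2}\}\cup\{i:i>N-2N/d\}.$$
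The rate tends to the capacity of $W_{\sigma_1}$.

(b) For a fixed $R\in(0,1)$ with $e^{-1/(2\sigma^2)}<(1-R)^L$, let
$$\mathcal A=\{i:Z_i(\mathrm{BEC}(1-R))\le N^2(1-R)^d\}.$$
The rate tends to $R$.

In each case there is $\varepsilon_0>0$ such that Assumption 1 holds as $N\to\infty$ whenever $\varepsilon\le\varepsilon_0$. If also $N^\beta\varepsilon^2\to\infty$, then (7) holds.

*Proof.* The rates follow from [17]. The indices $i>N-2N/d$ are those of the form $1^{r-1}\omega$ with $\omega\ne0$. Their rows span the even-weight code of length $2N/d$, repeated $d/2$ times. For large $N$, this code has $L+1$ words at pairwise distance $d$.

(a) Since $Z_i(W_{\sigma_1})\ge e^{-d_i/(2\sigma_1^2)}$, the first set has only rows of weight at least $2d$. Thus $d$ is the minimum row weight. Take $k=r-1$, so that $h=2$, and put $\varepsilon_0^2=\sigma_1^2-\sigma^2$. Then (A1) and (A2) hold, and $\zeta\le Ne^{-d/\sigma^2}$ gives (A3).

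(b) Put $z=1-R$ and $a=-\ln z$, and abbreviate $Z_i=Z_i(\mathrm{BEC}(z))$. The bound $Z_i\ge z^{d_i}$ excludes rows of weight below $d$ for large $N$. A digit 0 at most doubles $Z$, so every index $1^{r-1}\omega$ with $\omega\ne0$ has $Z_i\le N^2z^d$ and belongs to $\mathcal A$.

An index of row weight $d$ with exactly $k'$ leading ones satisfies

$$Z_i\ge\big(2z^{2^{k'}}-z^{2^{k'+1}}\big)^{d/2^{k'}}\ge z^d(1+R)^{d/2^{k'}}.$$

Let $h$ be the least power of two that is at least $2\ln N/\ln(1+R)$, and let $2^k=d/h$. Every information index of row weight $d$ then has $k'\ge k$, so it lies in the tail. Conditions (A1) and (A2) hold because $2\le h=O(\ln N)$.

Information indices in the head have $d_i\ge2d$ and $\Phi_i(a)\ge da-2\ln N$. Our hypothesis says that $2\sigma^2a<1/L$. We can therefore choose $\sigma_1>\sigma$ with

$$\sigma_1^2(1+2\sigma_1^2a)<\sigma^2(1+1/L).$$

Lemma 3 with $\rho=1/(2\sigma_1^2a)>1$ gives, uniformly over these indices,

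$$-\ln Z_i(W_{\sigma_1})\ge\Phi_i(\rho a)\ge\frac{(1-o(1))\,d}{\sigma_1^2(1+2\sigma_1^2a)}.$$

The right side eventually exceeds $(1+2\delta)E$ for some fixed $\delta>0$. Summing over at most $N$ indices proves (A3), with $\varepsilon_0^2=\sigma_1^2-\sigma^2$. ∎

Theorem 3 allows every power $\sigma_p^2=N^{-\alpha}$ with $0<\alpha<\beta$, which includes the range used in [5]. It also allows a sufficiently small constant power.

### C. Other perturbation laws

The factor $(L+1)^{-T}$ cannot be improved by changing the shape of a small symmetric perturbation.

**Proposition 4.** Fix a code with $B\ge1$ for $k=0$, use min-sum metrics, and let $\sigma\to0$. Let the perturbations be independent copies of a vector $w$ that is independent of $y$ and tends to zero in probability. If the law of $w$ is invariant under sign changes of its coordinates, then $\liminf P_T/P_0\ge(L+1)^{-T}$.

*Proof.* Define $\theta$ and $\mathcal E_S$ with $\varepsilon=0$. Let $\gamma(S)$ be the probability that $\mathbf 1$ minimizes $\langle w,\cdot\rangle$ over the simplex $S$, with ties allowed. Such a perturbation does not decrease $\mu_S$. By Proposition 2, all attempts fail given $\mathcal E_S$ with probability at least $\gamma(S)^T-o(1)$.

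For $x\in S$, the set $xS$ is also a simplex. By sign symmetry, $\gamma(xS)$ is the probability that $x$ is a minimizer over $S$. Hence $\sum_{x\in S}\gamma(xS)\ge1$. The map $(S,x)\mapsto(xS,x)$ is an involution, so summing over $S$ gives $(L+1)\sum_S\gamma(S)\ge B$. By Jensen's inequality,

$$\frac{P_T}{P_0}\ge\frac1B\sum_S\gamma(S)^T-o(1)\ge(L+1)^{-T}-o(1).\qquad∎$$

## V. Conclusions

For simplex-limited polar codes with an ideal CRC and suitable perturbation power, the constant $1/2$ of perturbed SC decoding is the case $L=1$ of the recovery probability $L/(L+1)$. A longer list thus makes each perturbation more effective, although a fixed number of attempts leaves the error exponent unchanged.

The results are asymptotic. In both long families, the failures are governed by minimum-weight rows near the end of the block. We have not proved the law for codes of arbitrary dimension designed at the operating SNR, where other bit-channels can contribute. That case, and min-sum decoding of long codes, remain open.
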